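\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sn}{{\sim}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\cArg}{\mathit{arg}}
\newcommand{\cAtt}{\mathit{att}}
\newcommand{\cSelf}{\mathit{self}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Zt}{\mathbb{Z}_3}
\setlist[enumerate]{label=\roman*),itemsep=1pt,topsep=3pt}

\title{The faces of Nelson's logic: characterizing uniform modular translations into equilibrium logic and abstract argumentation}
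\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fandinno and Fari\~nas del Cerro showed that logic programs and argumentation frameworks, under their stable semantics, can be translated statement by statement into the equilibrium logic built on Nelson's N4. We determine all formalisms for which this can be done. We consider finite knowledge bases and \emph{uniform modular} translations. These replace each statement by an instance of a fixed, possibly infinite, module whose auxiliary atoms may be indexed by names occurring in that statement. A formalism has such a translation into equilibrium logic if and only if its extensions survive the replication of parts of a knowledge base. It has one into Dung's frameworks under the stable semantics if and only if it has one into normal programs, and if and only if its extensions lift along coverings. As a consequence, the preferred, semi-stable, stage, ideal and cf2 semantics have no uniform modular translation into equilibrium logic, whatever the size of the modules. For finite modules we prove a general impossibility theorem: no argumentation semantics so translated can always have an extension, return only complete extensions, and return only pairwise incomparable ones. Any two of the three are attainable.
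\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) and Abstract Argumentation Frameworks (AFs) have been compared with each other ever since \citet{dung} introduced the latter. \citet{ff} explained their similarity by placing both inside one logic: the equilibrium logic \citep{pearce,op} of the paraconsistent version N4 of the constructive logic of \citet{nelson}. In their account an argument is an atom, attack is a connective, and the theory of a framework is obtained by translating each argument and each attack on its own. Its equilibrium models are the stable extensions. In this sense ASP and AFs are two faces of Nelson's logic. Those authors left open which other argumentation semantics can be treated in a similar way.

In this paper we address the general question behind that one: \emph{which formalisms are faces of this logic?} We keep the requirement that statements are translated one at a time, by a scheme that depends only on their form. We call such translations \emph{uniform and modular}. Otherwise we are generous. The scheme may be any theory, even an infinite one, and it may use auxiliary atoms that are global or indexed by names in the statement. Knowledge bases are finite throughout. Our main result (Theorem~\ref{thm:main}) is that a formalism has such a translation exactly when it obeys the following \emph{replication} principle:
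\begin{enumerate}[label=\textbf{RP},leftmargin=35pt,rightmargin=20pt]
\item \emph{an extension remains an extension when parts of the knowledge base are repeated and every copy is given the status of its original.}
\end{enumerate}
The precise form of this principle (Definition~\ref{def:replica}) mentions no logic and no notion of minimality. Equilibrium logic obeys it too, so the theorem is of Lindstr\"om's kind: up to these translations, equilibrium logic is the most expressive formalism that satisfies \textbf{RP}. Abstract argumentation has a similar characterization (Theorem~\ref{thm:dung}). A formalism has a uniform modular translation into AFs under the stable semantics exactly when it obeys the stronger \emph{covering} principle:
\begin{enumerate}[label=\textbf{CV},leftmargin=35pt,rightmargin=20pt]
\item \emph{an extension remains an extension in any knowledge base that maps onto the given one and looks locally the same.}
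\end{enumerate}
The same principle characterizes translations into normal logic programs. Hence these and AFs can host precisely the same formalisms.

For argumentation semantics, the outcome is that the stable semantics is special. If a uniform modular translation produces only preferred extensions, then it produces only stable ones on frameworks without self-attacks (Theorem~\ref{thm:stable}). If its modules are finite, no translation combines existence of extensions, completeness and incomparability (Theorem~\ref{thm:three}). The occasional absence of stable extensions is therefore shared by every finitely translatable semantics with the other two properties.

Modular translations between two given nonmonotonic formalisms have a long history \citep{imielinski,gottlob,egm,janhunen}, and were brought to argumentation by \citet{dw}. The notions of modularity in those works differ from ours. They do not impose our uniformity condition, and several add efficiency or a bijection between models, which we do not require. Closer to our method, \citet{grossi} obtained bisimulation invariance of several semantics from their modal definitions, and \citet{gratie} used bisimulations to show that the preferred semantics is not definable in the hybrid $\mu$-calculus. Coverings are a functional form of guarded bisimulation \citep{anb}. Such arguments do not apply to equilibrium logic, which violates \textbf{CV} (Example~\ref{ex:disj}). Finally, \citet{io} studied which of the standard semantics decompose into local conditions on the three usual labels. We allow arbitrary auxiliary information and a global minimality test, and we obtain conditions that are sufficient as well as necessary.

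\section{Background}

This section fixes our notation for equilibrium logic and argumentation.

\subsection{Here-and-There Nelson's Models and Logic Programs}

Formulas are built from atoms and $\bot$ by $\wedge$, $\vee$, $\to$ and strong negation $\sn$. We write $\neg\varphi$ for $\varphi\to\bot$. A \emph{literal} is an atom $p$ or its strong negation $\sn p$. An \emph{interpretation} is a pair $\tuple{H,T}$ of sets of literals with $H\subseteq T$; consistency is not required. It is read as a Kripke model in which the world $H$ precedes the world $T$.

A world verifies $p$ if it contains $p$, and falsifies $p$ if it contains $\sn p$. It always falsifies $\bot$ and never verifies it. Strong negation exchanges verification and falsification. A conjunction is verified if both conjuncts are, and falsified if one is; disjunction is dual. A world verifies $\varphi\to\psi$ if $\psi$ is verified at each equal or later world that verifies $\varphi$. It falsifies $\varphi\to\psi$ if it verifies $\varphi$ and falsifies $\psi$. A \emph{model} of a theory verifies all its formulas at both worlds. Whether a formula holds thus depends only on the literals of its own atoms, and is unaffected by an injective renaming of these atoms. We use this fact freely.

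A set $T$ is an \emph{equilibrium model} if $\tuple{T,T}$ is a model and no $\tuple{H,T}$ with $H\subsetneq T$ is. Following \citet{ff}, an interpretation \emph{accepts} an atom $p$ if $p\in H$ and $\sn p\notin T$. For an equilibrium model we take $H=T$.

A \emph{(disjunctive) program} is a set of rules
\[
l_1\vee\dots\vee l_i\leftarrow l_{i+1}\wedge\dots\wedge l_j\wedge\neg l_{j+1}\wedge\dots\wedge\neg l_k
\]
over literals, an empty head being $\bot$. It is \emph{normal} if always $i\leq1$. Its \emph{reduct} by $T$ is obtained by deleting the rules containing some $\neg l$ with $l\in T$, and erasing all other conjuncts $\neg l$. A pair $\tuple{H,T}$ is a model iff $H$ and $T$ are both closed under this reduct. So the equilibrium models of a program are its answer sets, with each $\sn p$ regarded as a separate atom \citep{op}.

\subsection{Abstract Argumentation Frameworks}

An AF is a pair $F=\tuple{A,R}$ with $R\subseteq A\times A$. For $E\subseteq A$, let $\Def(E)$ be the set of arguments attacked by members of $E$. The set $E$ is \emph{conflict-free} if $E\cap\Def(E)=\varnothing$, and it \emph{defends} $a$ if all attackers of $a$ are in $\Def(E)$. A conflict-free set is \emph{admissible} if it defends its members, \emph{complete} if it consists exactly of the arguments it defends, and \emph{stable} if $E\cup\Def(E)=A$.

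The \emph{grounded} extension is the least complete one. \emph{Naive} and \emph{preferred} extensions are the maximal conflict-free and admissible sets, respectively. \emph{Stage} and \emph{semi-stable} extensions are the conflict-free and admissible sets, respectively, for which $E\cup\Def(E)$ is maximal. The \emph{ideal} (\emph{eager}) extension is the largest admissible set contained in all preferred (semi-stable) ones. The \emph{cf2} and \emph{stage2} semantics are the naive and stage semantics on strongly connected AFs. On other AFs they are applied recursively to each strongly connected component, after deleting the arguments attacked by accepted arguments outside it. See \citet{bcg} and \citet{dg}. The \emph{paracoherent} extensions of \citet{ar} exist on every finite AF and coincide with the stable ones when there are any.

Let $\varphi\leadsto\psi$ abbreviate $(\neg\sn\varphi\wedge\varphi)\to\sn\psi$. The \emph{theory of} $F$ is the normal program $A\cup\{a\leadsto b\mid(a,b)\in R\}$.

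\begin{proposition}[{\citealp[Theorem~2]{ff}}]\label{prop:ff}
For any AF $F$, finite or not, taking the set of accepted arguments is a bijection from the equilibrium models of the theory of $F$ to the stable extensions of $F$.
\end{proposition}

\section{Modular Translations into Equilibrium Logic}

In this section we make the notions of formalism and translation precise, formalize \textbf{RP}, and state the main theorem. Full proofs of all results are in the appendix.

\subsection{Formalisms and Translations}

Fix a countably infinite set $N$ of \emph{names}, identified with the positive integers when convenient. A \emph{signature} is a countable set of connectives, each of a positive arity. A \emph{statement} has the form $c(a_1,\dots,a_k)$, with $c$ a $k$-ary connective and $a_1,\dots,a_k$ distinct names. Patterns with repeated names are represented by separate connectives. A \emph{knowledge base} is a finite non-empty set of statements. We write $V(r)$ and $V(K)$ for the sets of names in a statement $r$ and in a knowledge base $K$.

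\begin{definition}[Formalism]
A \emph{formalism} $\tuple{\KB,\sigma}$ consists of a class $\KB$ of knowledge bases over some signature and a set $\sigma(K)\subseteq2^{V(K)}$ of \emph{extensions} for each $K\in\KB$. Both must be invariant under permutations of $N$.
\end{definition}

\begin{example}
A finite non-empty AF is the knowledge base that contains $\cArg(a)$ for each argument, $\cAtt(a,b)$ for each attack with $a\neq b$, and $\cSelf(a)$ for each self-attack. By an \emph{argumentation semantics} we mean a formalism on this class. For logic programs we take one connective for each shape of rule, such as $x_1\leftarrow x_2\wedge\neg x_3$. Collective attacks, supports, defaults and arbitrary formulas are handled in the same way.
\end{example}

The atoms of the target language have the form $p(\bar a)$, where $p$ is a predicate symbol and $\bar a$ is a possibly empty tuple of distinct names. A name $a$ is also used as an atom, by leaving one unary predicate unwritten.

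\begin{definition}[Uniform modular translation]\label{def:tr}
A \emph{translation} $\tau$ assigns to each $k$-ary connective $c$ a theory $\tau_c(x_1,\dots,x_k)$, its \emph{module}, whose atoms take their arguments among the variables $x_1,\dots,x_k$. We put
\[
\tau(c(\bar a))=\tau_c(\bar a),\qquad\qquad\tau(K)=\bigcup_{r\in K}\tau(r).
\]
Each equilibrium model of $\tau(K)$ determines the set of names in $V(K)$ that it accepts, and $\Ext_\tau(K)$ is the family of these sets. We say that $\tau$ is \emph{correct on} $K$ if $\Ext_\tau(K)=\sigma(K)$. It is a translation \emph{of} the formalism if it is correct on all $K\in\KB$. It is \emph{finite} if each of its modules is finite.
\end{definition}

From now on, ``translation'' always has this meaning. Modules may share auxiliary atoms, and several models may yield the same extension. Proposition~\ref{prop:ff} gives a finite translation of the stable semantics, with modules $\{x\}$, $\{x\leadsto y\}$ and $\{x\leadsto x\}$.

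\subsection{The Replication Principle}

A \emph{cell} of a statement $r$ is any subset of $V(r)$, and a cell of a knowledge base is a cell of one of its statements. Cells are the places at which a translation can store information. In an AF they are the empty set, the singletons and the pairs joined by an attack. A \emph{homomorphism} $h:G\to K$ is a map from $V(G)$ to $V(K)$ with $h(r)\in K$ for all $r\in G$. It is injective on each cell of $G$, and maps cells to cells.

\begin{definition}[Replica]\label{def:replica}
A homomorphism $h:G\to K$ is a \emph{replica} if the cells of $G$ can be partitioned into blocks $B_1,\dots,B_m$ such that, for each $i$:
\begin{enumerate}
\item distinct cells of $B_i$ have distinct images;
\item every $r\in K$ with a cell in $h(B_i)$ is the image of some $r'\in G$ such that each cell $X$ of $r'$ lies in $B_i$ if $h(X)\in h(B_i)$, and lies in an earlier block otherwise.
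\end{enumerate}
A formalism satisfies \textbf{RP} if $E\in\sigma(K)$ implies $h^{-1}(E)\in\sigma(G)$, for all $G,K\in\KB$ and all replicas $h:G\to K$.
\end{definition}

The first block is a full copy of $K$. Each later block is a fresh copy of a part of $K$, together with all statements that touch this part. The loose ends of these statements are attached to any copies that are already there. For AFs, the following special case will be enough.

\begin{proposition}\label{prop:copies}
Let $G$ consist of one or more disjoint copies of an AF $F$ and some further attacks. Suppose that each further attack goes from a copy of $a$ to a copy of $b$, where $a\neq b$ and $a$ attacks $b$, and that its converse is also present whenever $b$ attacks $a$. Then the projection $G\to F$ is a replica.
\end{proposition}

\begin{example}\label{ex:nine}
Let $C_3$ be the cycle on $\Zt$ in which $u$ attacks $u+1$. Let $G_9$ have the arguments $(u,i)\in\Zt^2$, where $(u,i)$ attacks $(u+1,i)$ and, in addition, $(i,i)$ attacks $(i+1,i+2)$:
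\begin{center}
\begin{tikzpicture}[>=latex,every node/.style={circle,draw,inner sep=2pt,font=\scriptsize}]
\node[fill=gray!30] (d0) at (0:1.2) {00};
\node (e0) at (30:2.2) {10};
\node (f0) at (60:1.2) {20};
\node[fill=gray!30] (d1) at (120:1.2) {11};
\node (e1) at (150:2.2) {21};
\node (f1) at (180:1.2) {01};
\node[fill=gray!30] (d2) at (240:1.2) {22};
\node (e2) at (270:2.2) {02};
\node (f2) at (300:1.2) {12};
\foreach \k in {0,1,2}{\draw[->] (d\k)--(e\k);\draw[->] (e\k)--(f\k);\draw[->] (f\k)--(d\k);}
\draw[->,dashed] (d0)--(f2);\draw[->,dashed] (d1)--(f0);\draw[->,dashed] (d2)--(f1);
\end{tikzpicture}
\end{center}
This AF consists of three copies of $C_3$ and three further attacks, drawn dashed. So $(u,i)\mapsto u$ is a replica. Although $C_3$ has no stable extension, the shaded diagonal $D=\{(i,i)\mid i\in\Zt\}$ is a stable extension of $G_9$.
\end{example}

\begin{theorem}\label{thm:main}
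For any formalism $\tuple{\KB,\sigma}$, the following are equivalent:
\begin{enumerate}
\item it has a translation, with possibly infinite modules;
\item it has a translation whose modules are possibly infinite disjunctive programs;
\item for each finite $\KB_0\subseteq\KB$, some finite translation is correct on all members of $\KB_0$;
\item it satisfies \textbf{RP}.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
An equilibrium model can be copied along a replica. If the copy were not minimal, the first block in which it could be reduced would show how to reduce the original. For the converse, the translation of $G$ guesses a knowledge base $K$, an extension of $K$ and a homomorphism $h:G\to K$. The difficulty is to check that $h$ is a replica, since no module can tell two copies of a name apart. We describe the obstructions to being a replica in a way that is stable under composition of maps. Each obstruction is then turned into a way of reducing the model, so that the model is minimal exactly when no obstruction is present.
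\end{proof}

The formalism whose statements are formulas, and whose extensions are the sets accepted by equilibrium models, is translated by the identity. It therefore satisfies \textbf{RP}. This gives the maximality property mentioned in the introduction, where the target is allowed to use infinite theories.

\section{Modular Translations into Argumentation Frameworks}

We now restrict the target to the argumentation face of the logic. A \emph{Dung translation} is one in which every module is the theory of a possibly infinite AF whose arguments are atoms. Then $\tau(K)$ is the theory of a union of AFs, one for each statement. By Proposition~\ref{prop:ff}, $\Ext_\tau(K)$ consists of the stable extensions of this union, restricted to $V(K)$.

\begin{definition}[Covering]
A homomorphism $h:G\to K$ is a \emph{covering} if, for each cell $X$ of $G$ and each $r\in K$ with $h(X)\subseteq V(r)$, there is $r'\in G$ with $X\subseteq V(r')$ and $h(r')=r$. A formalism satisfies \textbf{CV} if $E\in\sigma(K)$ implies $h^{-1}(E)\in\sigma(G)$, for all $G,K\in\KB$ and all coverings $h:G\to K$.
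\end{definition}

Every replica is a covering: apply Definition~\ref{def:replica} to the block of $X$. Hence \textbf{CV} implies \textbf{RP}.

\begin{theorem}\label{thm:dung}
For any formalism $\tuple{\KB,\sigma}$, and allowing infinite modules, the following are equivalent:
\begin{enumerate}
\item it has a Dung translation;
\item it has a translation whose modules are normal programs;
\item it satisfies \textbf{CV}.
\end{enumerate}
Suppose that these conditions hold, that the signature is finite, and that $\{(K,E)\mid K\in\KB,\ E\in\sigma(K)\}$ is in {\rm NP}. Then a finite Dung translation that is correct on all members of $\KB$ with at most $n$ names can be computed in time polynomial in $n$.
\end{theorem}

\begin{proof}[Proof sketch]
In a normal program every true literal has a derivation, and derivations lift along coverings. Conversely, being a covering is a local property, and self-attacking arguments can enforce it.
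\end{proof}

In particular, normal programs have a Dung translation, although they may contain positive loops. This is a converse to Proposition~\ref{prop:ff}, at the price of infinite or size-dependent modules. It does not extend to disjunctive programs; compare the non-modularity results of \citet{egm}.

\begin{example}\label{ex:disj}
Let $K$ consist of $a\vee b$ and the rules $c\leftarrow a$, \ $b\leftarrow c$, \ $d\leftarrow b$, \ $a\leftarrow d$. Its only answer set is $V(K)$. Let $G$ consist of two copies of the last four rules, indexed by $1$ and $2$, together with $a_1\vee b_2$ and $a_2\vee b_1$. Erasing indices is a covering. However, $V(G)$ is not an answer set of $G$, since $\{a_1,b_1,c_1,d_1\}$ is closed under its rules. So disjunctive programs satisfy \textbf{RP} but not \textbf{CV}.
\end{example}

\section{Argumentation Semantics in Equilibrium Logic}

In this section we return to the question of \citet{ff}. The semantics recalled above fall into three groups:
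\begin{center}
\begin{tabular}{ll}
\hline
a finite translation & stable, complete, naive\\
a translation, but no finite one & grounded\\
no translation & preferred, semi-stable, stage, ideal, eager,\\
 & cf2, stage2, paracoherent\\
\hline
\end{tabular}
\end{center}

\subsection{Semantics with a Translation}

The complete semantics needs neither a change of logic nor auxiliary atoms. Consider the modules
\begin{equation}\label{eq:complete}
\tau_{\cArg}(x)=\{\neg\sn x\to x\},\qquad
\tau_{\cAtt}(x,y)=\{\neg\sn x\to y,\ \ \neg\sn x\to\sn y,\ \ \neg x\to\sn y\},
\end{equation}
and $\tau_{\cSelf}(x)=\tau_{\cAtt}(x,x)$. Here accepted arguments are only true, defeated ones are contradictory, and undecided ones are only false. Coding three values by two literals is a familiar idea from the unfolding of partial stable models \citep{unfold}.

\begin{proposition}\label{prop:positive}
The modules~\eqref{eq:complete} translate the complete semantics, with one equilibrium model for each extension. The naive semantics also has a finite translation. The grounded semantics satisfies \textbf{CV}, and so it has a Dung translation.
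\end{proposition}

\subsection{Semantics without a Translation}

Example~\ref{ex:nine} shows that replication can create stable extensions. This happens for every AF without self-attacks, and it leaves no room for even a sound approximation of the preferred semantics that goes beyond the stable one on those AFs.

\begin{theorem}\label{thm:stable}
Let $\sigma$ be an argumentation semantics with a translation. Suppose that either
\begin{enumerate}
\item all $\sigma$-extensions are preferred, or
\item on AFs that have a stable extension, all $\sigma$-extensions are stable.
\end{enumerate}
Then, on AFs without self-attacks, all $\sigma$-extensions are stable.
\end{theorem}

For the usual semantics, the failure already appears on very small frameworks.

\begin{proposition}\label{prop:none}
For each of the preferred, semi-stable, stage, ideal, eager, cf2, stage2 and paracoherent semantics, no translation is correct on all AFs with at most nine arguments.
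\end{proposition}

\subsection{Translations with Finite Modules}

A finite module can store only a bounded amount of information about an argument. This leads to a further restriction, which concerns every semantics at once. The third property below is called I-maximality by \citet{bg}.

\begin{theorem}\label{thm:three}
No argumentation semantics with a finite translation has all of the following properties:
\begin{enumerate}
\item every AF has an extension;
\item every extension is admissible and contains the grounded extension;
\item no extension of an AF is a proper subset of another.
\end{enumerate}
Any two of them are satisfied by one of the stable, complete and naive semantics, each of which has a finite translation.
\end{theorem}

\begin{proof}[Proof sketch]
We nest many levels, each containing a single attack and a copy of $C_3$. A finite translation has to treat two levels alike. We attach a copy of $G_9$ at the first of them. The equilibrium model then extends in two ways. One regards $G_9$ as three odd cycles and accepts nothing new. The other regards it as a union of single attacks and accepts its diagonal.
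\end{proof}

Complete extensions satisfy the second property. So Theorem~\ref{thm:three} rules out a finite translation for the grounded semantics, and for every other way of choosing exactly one complete extension of each AF.

\section{Discussion}

Our results also say something about logic programming itself. For a three-valued semantics of normal programs, let the extension of a model be its set of false atoms. Write each argument $a$ of an AF as $a\leftarrow a$, and each attack $(a,b)$ as $b\leftarrow\neg a$. The partial stable models of this program are those in which an atom is true iff some attacker is false, and false iff all attackers are true. Their extensions are thus the complete extensions of the AF (compare \citealp{wcg}). The well-founded model \citep{vrs} gives the grounded extension, and the maximal partial stable models give the preferred ones. Proposition~\ref{prop:none} and Theorem~\ref{thm:three} now yield:

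\begin{corollary}
With extensions read in this way, the well-founded semantics has no finite translation, and the semantics of maximal partial stable models has no translation.
\end{corollary}

The principle \textbf{RP} is also easy to test on formalisms of a rather different kind.

\begin{example}
For default logic \citep{reiter}, let $\sigma$ return the set of atoms in each default extension. The theory with classical formulas $a\to c$ and $c\to b$ and the default $\frac{:\,a\wedge\neg b}{d}$ has one extension, which contains no atom. Take two disjoint copies of it and add $\frac{:\,a_1\wedge\neg b_2}{d_1}$. This is a replica. Its blocks are the cells of the first copy, the remaining cells of the second, and the three cells $\{a_1,b_2\}$, $\{b_2,d_1\}$, $\{a_1,b_2,d_1\}$. Its only extension contains $d_1$. Hence default logic has no translation.
\end{example}

On the practical side, ASP encodings of argumentation usually combine a fixed non-ground program with input facts $\cArg$ and $\cAtt$. Suppose that each rule has all its variables in one positive input atom of its body, and uses no built-in comparisons, aggregates or conditional literals. Grounding such a program is a translation in our sense. The known encodings of the preferred semantics leave this format, by using a successor relation \citep{egw} or conditional literals \citep{gaggl}. Proposition~\ref{prop:none} shows that some departure from it is unavoidable.

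Finally, \citet{ff} suggested semi-equilibrium models \citep{semi} as a way of reaching further semantics. Among the models $\tuple{H,T}$ in which $H$ is minimal for the given $T$, these are the ones whose \emph{gap} $T\setminus H$ is $\subseteq$-minimal. With infinite modules, this second minimization removes the obstacle completely.

\begin{proposition}\label{prop:semi}
Let $\tuple{\KB,\sigma}$ be a formalism in which every knowledge base has an extension. There are modules, possibly infinite normal programs, such that $\sigma(K)$ is the family of sets of names accepted by the semi-equilibrium models of $\tau(K)$, for all $K\in\KB$.
\end{proposition}

\section{Conclusion and future work}

For finite knowledge bases and modules of unrestricted size, we have characterized the formalisms with a uniform modular translation into equilibrium logic by the principle \textbf{RP}. Those with such a translation into AFs, or into normal programs, are characterized by \textbf{CV}. We have also shown that finite modules cannot combine existence, completeness and incomparability of extensions.

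Three questions remain open. We have no exact characterization of the formalisms for which a single finite translation is correct on all knowledge bases. The modules built for Theorem~\ref{thm:main} are very large, and we do not know when they can be made polynomial as in Theorem~\ref{thm:dung}. Our general constructions may also produce many models for one extension, and it would be useful to know when a bijection is possible.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Amendola et~al.(2016)]{semi} G.~Amendola, T.~Eiter, M.~Fink, N.~Leone and J.~Moura. Semi-equilibrium models for paracoherent answer set programs. \emph{Artif. Intell.} 234, 2016.
\bibitem[Amendola and Ricca(2019)]{ar} G.~Amendola and F.~Ricca. Paracoherent answer set semantics meets argumentation frameworks. \emph{Theory Pract. Log. Program.} 19, 2019.
\bibitem[Andr\'eka et~al.(1998)]{anb} H.~Andr\'eka, I.~N\'emeti and J.~van Benthem. Modal languages and bounded fragments of predicate logic. \emph{J. Philos. Log.} 27, 1998.
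\bibitem[Baroni et~al.(2014)]{io} P.~Baroni, G.~Boella, F.~Cerutti, M.~Giacomin, L.~van der Torre and S.~Villata. On the input/output behavior of argumentation frameworks. \emph{Artif. Intell.} 217, 2014.
\bibitem[Baroni et~al.(2011)]{bcg} P.~Baroni, M.~Caminada and M.~Giacomin. An introduction to argumentation semantics. \emph{Knowl. Eng. Rev.} 26, 2011.
\bibitem[Baroni and Giacomin(2007)]{bg} P.~Baroni and M.~Giacomin. On principle-based evaluation of extension-based argumentation semantics. \emph{Artif. Intell.} 171, 2007.
\bibitem[Cabalar and Ferraris(2007)]{cf} P.~Cabalar and P.~Ferraris. Propositional theories are strongly equivalent to logic programs. \emph{Theory Pract. Log. Program.} 7, 2007.
\bibitem[Dimopoulos and Torres(1996)]{dt} Y.~Dimopoulos and A.~Torres. Graph theoretical structures in logic programs and default theories. \emph{Theor. Comput. Sci.} 170, 1996.
\bibitem[Dung(1995)]{dung} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artif. Intell.} 77, 1995.
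\bibitem[Dvo\v{r}\'ak and Gaggl(2016)]{dg} W.~Dvo\v{r}\'ak and S.~A. Gaggl. Stage semantics and the SCC-recursive schema for argumentation semantics. \emph{J. Log. Comput.} 26, 2016.
\bibitem[Dvo\v{r}\'ak and Woltran(2011)]{dw} W.~Dvo\v{r}\'ak and S.~Woltran. On the intertranslatability of argumentation semantics. \emph{J. Artif. Intell. Res.} 41, 2011.
\bibitem[Egly et~al.(2010)]{egw} U.~Egly, S.~A. Gaggl and S.~Woltran. Answer-set programming encodings for argumentation frameworks. \emph{Argument Comput.} 1, 2010.
\bibitem[Eiter and Gottlob(1995)]{eg} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic programming: propositional case. \emph{Ann. Math. Artif. Intell.} 15, 1995.
\bibitem[Eiter et~al.(1997)]{egm} T.~Eiter, G.~Gottlob and H.~Mannila. Disjunctive Datalog. \emph{ACM Trans. Database Syst.} 22, 1997.
\bibitem[Fagin(1975)]{fagin} R.~Fagin. Monadic generalized spectra. \emph{Z. Math. Logik Grundlagen Math.} 21, 1975.
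\bibitem[Fandinno and Fari\~nas del Cerro(2022)]{ff} J.~Fandinno and L.~Fari\~nas del Cerro. Abstract argumentation and answer set programming: two faces of Nelson's logic. arXiv:2203.14405, 2022.
\bibitem[Gaggl et~al.(2015)]{gaggl} S.~A. Gaggl, N.~Manthey, A.~Ronca, J.~P. Wallner and S.~Woltran. Improved answer-set programming encodings for abstract argumentation. \emph{Theory Pract. Log. Program.} 15, 2015.
\bibitem[Gottlob(1995)]{gottlob} G.~Gottlob. Translating default logic into standard autoepistemic logic. \emph{J. ACM} 42, 1995.
\bibitem[Gratie et~al.(2012)]{gratie} C.~Gratie, A.~M. Florea and J.-J.~Ch. Meyer. Full hybrid $\mu$-calculus, its bisimulation invariance and application to argumentation. In \emph{Proc. CLIMA XIII}, 2012.
\bibitem[Grossi(2010)]{grossi} D.~Grossi. On the logic of argumentation theory. In \emph{Proc. AAMAS}, 2010.
\bibitem[Imielinski(1987)]{imielinski} T.~Imielinski. Results on translating defaults to circumscription. \emph{Artif. Intell.} 32, 1987.
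\bibitem[Janhunen(1999)]{janhunen} T.~Janhunen. On the intertranslatability of non-monotonic logics. \emph{Ann. Math. Artif. Intell.} 27, 1999.
\bibitem[Janhunen et~al.(2006)]{unfold} T.~Janhunen, I.~Niemel\"a, D.~Seipel, P.~Simons and J.-H. You. Unfolding partiality and disjunctions in stable model semantics. \emph{ACM Trans. Comput. Log.} 7, 2006.
\bibitem[Lifschitz and Turner(1994)]{lt} V.~Lifschitz and H.~Turner. Splitting a logic program. In \emph{Proc. ICLP}, 1994.
\bibitem[Nelson(1949)]{nelson} D.~Nelson. Constructible falsity. \emph{J. Symb. Log.} 14, 1949.
\bibitem[Odintsov and Pearce(2005)]{op} S.~Odintsov and D.~Pearce. Routley semantics for answer sets. In \emph{Proc. LPNMR}, 2005.
\bibitem[Pearce(1997)]{pearce} D.~Pearce. A new logical characterisation of stable models and answer sets. In \emph{Non-Monotonic Extensions of Logic Programming}, Springer, 1997.
\bibitem[Reiter(1980)]{reiter} R.~Reiter. A logic for default reasoning. \emph{Artif. Intell.} 13, 1980.
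\bibitem[Van Gelder et~al.(1991)]{vrs} A.~Van Gelder, K.~A. Ross and J.~S. Schlipf. The well-founded semantics for general logic programs. \emph{J. ACM} 38, 1991.
\bibitem[Wu et~al.(2009)]{wcg} Y.~Wu, M.~Caminada and D.~M. Gabbay. Complete extensions in argumentation coincide with 3-valued stable models in logic programming. \emph{Studia Logica} 93, 2009.
\end{thebibliography}

\appendix
\section*{Proofs of results}

A literal is \emph{at} a cell $X$ if the set of names in its atom is exactly $X$. By minimality, every literal in an equilibrium model of $\tau(K)$ is at a cell of $K$. A homomorphism $h$ maps the literals at a cell $X$ bijectively onto those at $h(X)$. It also turns $\tau(r)$ into $\tau(h(r))$ by an injective renaming of atoms.

\begin{proof}[Proof of Proposition~\ref{prop:copies}]
Take the cells of the first copy as the first block. Then take the non-empty cells of each other copy as a block. For these blocks, the statement $r'$ required by Definition~\ref{def:replica} is found in the copy itself. Each remaining cell is a pair $\{x,y\}$ joined by a further attack, and forms a block on its own. The statements of $F$ that contain its image are the one or two attacks between the images of $x$ and $y$. By assumption they have preimages between $x$ and $y$, and the other cells of these preimages lie in earlier blocks.
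\end{proof}

\subsubsection*{Auxiliary results for Theorem~\ref{thm:main}}

We first describe replicas in a manner modelled on unfounded sets \citep{vrs}. Fix a knowledge base $K$. A \emph{marking} over $K$ is a pair $(h,U)$, where $h:G\to K$ is a homomorphism and $U$ is a non-empty set of cells of $G$. Let $(h',U')$ be a second marking, with $h':G'\to K$. If $r\in G$ and $r'\in G'$ satisfy $h(r)=h'(r')$, then each cell $X$ of $r$ has a unique \emph{counterpart} $X'$ in $r'$, determined by $h'(X')=h(X)$.

A \emph{simulation} from $(h,U)$ to $(h',U')$ is a function $f:U\to U'$ with the following property. For each $r\in G$ that has a cell in $U$, there is $r'\in G'$ with $h'(r')=h(r)$ such that every cell $X$ of $r$ and its counterpart $X'$ satisfy
\begin{equation}\label{eq:sim}
X\in U\iff X'\in U',\qquad\text{and}\qquad f(X)=X'\ \text{ if }X\in U.
\end{equation}
In particular $h'(f(X))=h(X)$ for all $X\in U$. Simulations compose, because the statement $r'$ again has a cell in $U'$. A marking is \emph{founded} if there is a simulation to it from a marking of the form $(\id_K,W)$.

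\begin{lemma}\label{lem:founded}
A homomorphism $h:G\to K$ is a replica iff every marking $(h,U)$ is founded.
\end{lemma}

\begin{proof}
Let $h$ be a replica with blocks $B_1,\dots,B_m$, and let $U$ be given. Take the least $i$ with $B_i\cap U\neq\varnothing$. Put $W=h(B_i\cap U)$, and let $f:W\to B_i\cap U$ be the inverse of $h$. Suppose that $r\in K$ has a cell in $W$, and take $r'$ from Definition~\ref{def:replica} for the block $B_i$. Let $Y$ be a cell of $r$, with counterpart $X$ in $r'$. If $Y\in h(B_i)$, then $X\in B_i$. By injectivity on $B_i$, we have $Y\in W$ iff $X\in U$, and in that case $f(Y)=X$. If $Y\notin h(B_i)$, then $Y\notin W$ and $X$ lies in an earlier block, so $X\notin U$. Thus $f$ is a simulation.

Conversely, suppose that every marking $(h,U)$ is founded. We choose blocks successively. While the set $U$ of unused cells is non-empty, take a simulation $f$ from some $(\id_K,W)$ to $(h,U)$, and let the next block be $f(W)$. This block is non-empty. Since $h(f(Y))=Y$, it is mapped bijectively onto $W$. Condition~\eqref{eq:sim} gives the second requirement of Definition~\ref{def:replica}, because the cells outside $U$ are those of earlier blocks. The process ends since $G$ is finite.
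\end{proof}

\begin{lemma}\label{lem:preserve}
For any translation $\tau$ and replica $h:G\to K$, if $E\in\Ext_\tau(K)$ then $h^{-1}(E)\in\Ext_\tau(G)$.
\end{lemma}

\begin{proof}
Let $T$ be an equilibrium model of $\tau(K)$ that yields $E$, and put
\begin{equation}\label{eq:pull}
T'=\{\,l\mid l\text{ is at a cell of }G\text{ and }h(l)\in T\,\}.
\end{equation}
For $r\in G$, the pair $\tuple{T',T'}$ satisfies $\tau(r)$ because $\tuple{T,T}$ satisfies $\tau(h(r))$. Also, $T'$ accepts exactly the names in $h^{-1}(E)$. It remains to prove minimality.

Suppose that $\tuple{H',T'}$ is a model of $\tau(G)$ with $H'\subsetneq T'$. Let $U$ be the set of cells at which $H'$ and $T'$ differ. Lemma~\ref{lem:founded} gives a simulation $f$ from some $(\id_K,W)$ to $(h,U)$. Define $H$ cell by cell. At $Y\in W$ it consists of the $h$-images of the literals of $H'$ at $f(Y)$. At every other cell it agrees with $T$. Since $W\neq\varnothing$ and $f(W)\subseteq U$, we have $H\subsetneq T$.

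Let $r\in K$. If $r$ has no cell in $W$, then $H$ and $T$ agree at all its cells, and $\tuple{H,T}$ satisfies $\tau(r)$. Otherwise take $r'\in G$ as in the definition of a simulation. By~\eqref{eq:sim}, $h$ carries the restriction of $\tuple{H',T'}$ to the cells of $r'$ exactly onto the restriction of $\tuple{H,T}$ to the cells of $r$. The former satisfies $\tau(r')$, so the latter satisfies $\tau(r)$. Hence $\tuple{H,T}$ is a model of $\tau(K)$, a contradiction.
\end{proof}

The next construction uses minimality as a universal quantifier, as in the saturation technique of \citet{eg}. It excludes unwanted interpretations by one rule each, as do \citet{cf}.

\begin{lemma}\label{lem:build}
For each $\KB_0\subseteq\KB$ there is a translation $\tau$ by disjunctive programs, finite if $\KB_0$ is finite, such that every $G\in\KB_0$ satisfies
\[
\Ext_\tau(G)=\{\,h^{-1}(E)\mid K\in\KB_0,\ E\in\sigma(K),\ h:G\to K\text{ is a replica}\,\}.
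\]
\end{lemma}

\begin{proof}
Let $N_0$ be the set of names occurring in $\KB_0$. Let $e$ range over the pairs $(K,E)$ with $K\in\KB_0$ and $E\in\sigma(K)$. We describe the module of a connective $c$ with variables $x_1,\dots,x_k$. All modules use the same predicates.

\emph{Guessing part.} Let $S$ be a set of atoms with a common tuple of arguments. The rules
\[
p\leftarrow\neg\hat p,\qquad\hat p\leftarrow\neg p,\qquad o\leftarrow p,\qquad\bot\leftarrow\neg o,\qquad\bot\leftarrow p\wedge q
\]
for all $p\in S$ and $q\in S\setminus\{p\}$ choose exactly one member of $S$, even if $S$ is infinite. Here $\hat p$ and $o$ are new atoms with the same arguments, and the rule $\bot\leftarrow\neg o$ is present even if $S$ is empty. Include these rules for the set of all nullary atoms $g_e$, and for each of the sets $\{n_v(x_j)\mid v\in N_0\}$. For $e=(K,E)$ and $\bar v\in N_0^k$, put
\[
\gamma_{e,\bar v}=g_e\wedge n_{v_1}(x_1)\wedge\dots\wedge n_{v_k}(x_k),
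\]
and include the rules
\[
\bot\leftarrow\gamma_{e,\bar v}\quad\text{if }c(\bar v)\notin K,\qquad\qquad
x_j\leftarrow\gamma_{e,\bar v}\quad\text{if }v_j\in E.
\]
On a knowledge base $G$, the answer sets of this part correspond to the choices of a pair $e=(K,E)$ and a homomorphism $h:G\to K$, where $n_v(a)$ means $h(a)=v$. The accepted names are those in $h^{-1}(E)$.

\emph{Checking part.} A \emph{test} for $e=(K,E)$ is a marking $t=(h',U')$ over $K$ that is not founded and for which the domain $G'$ of $h'$ belongs to $\KB_0$. For every such test and every $Z\in U'$, take a new predicate $m_{e,t,Z}$ of arity $|Z|$.

Fix $e$, $t$ and a statement $c(\bar v)\in K$, and put
\[
Q=\{\,Z\in U'\mid h'(Z)\subseteq\{v_1,\dots,v_k\}\,\}.
\]
For $Z\in Q$, let $\mu_Z$ be the atom obtained by applying $m_{e,t,Z}$ to the variables $x_j$ with $v_j\in h'(Z)$, listed in increasing order of $v_j$. Call $P\subseteq Q$ \emph{permitted} if it is empty, or if
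\[
P=\{\,Z\in U'\mid Z\subseteq V(r')\,\}\quad\text{for some }r'\in G'\text{ with }h'(r')=c(\bar v).
\]
Include the following rules, for all such $e$, $t$ and $\bar v$:
\begin{align}
\bot&\leftarrow\gamma_{e,\bar v}\wedge\neg\mu_Z&&\text{for each }Z\in Q,\label{eq:force}\\
\bigvee_{Z\in P}\mu_Z&\leftarrow\gamma_{e,\bar v}\wedge\bigwedge_{Z\in Q\setminus P}\mu_Z&&\text{for each }P\subseteq Q\text{ that is not permitted.}\label{eq:drop}
\end{align}
Each rule is finite. If $\KB_0$ is finite, there are finitely many pairs $e$, names $v$ and tests $t$, so the module is finite.

\emph{Correctness.} Let $G\in\KB_0$. The predicates $m_{e,t,Z}$ do not occur in the guessing part, and no other predicate occurs in a head of the checking part. By the splitting theorem \citep{lt}, the answer sets of $\tau(G)$ are obtained by taking an answer set of the guessing part and adding an answer set of the checking part simplified by it. So fix $e=(K,E)$ and $h:G\to K$. We show that the simplified program has an answer set iff $h$ is a replica.

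For a statement $c(\bar a)\in G$, only the rules with this $e$ and with $\bar v=h(\bar a)$ remain. Their atoms may be identified with triples $(t,X,Z)$, where $t=(h',U')$ is a test for $e$, $X$ is a cell of $G$, $Z\in U'$, and $h(X)=h'(Z)$. The names of $X$ are listed by increasing $h$-value, so a triple denotes the same atom in all statements that contain $X$. Let $M$ be the set of these triples. By~\eqref{eq:force}, the only possible answer set is $M$. It satisfies~\eqref{eq:drop}, since the empty set is permitted and so all heads are non-empty.

For $\Phi\subseteq M$, a test $t$ and $r\in G$, put
\[
P_{t,r}=\{\,Z\mid(t,X,Z)\in\Phi\text{ for some cell }X\text{ of }r\,\}.
\]
The set $M\setminus\Phi$ violates the instance of~\eqref{eq:drop} for $t$, $r$ and $P$ exactly when $P=P_{t,r}$. Hence $M$ fails to be an answer set iff
\begin{equation}\label{eq:phi}
\text{there is a non-empty }\Phi\subseteq M\text{ for which every }P_{t,r}\text{ is permitted (for $t$ and $h(r)$).}
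\end{equation}

Suppose that $h$ is not a replica. By Lemma~\ref{lem:founded}, some marking $t=(h,U)$ is not founded. As $G\in\KB_0$, it is a test. Take $\Phi=\{(t,X,X)\mid X\in U\}$. Then $P_{t,r}$ is permitted, with $r'=r$ as witness, and $P_{t',r}$ is empty for $t'\neq t$. So~\eqref{eq:phi} holds.

Conversely, suppose that~\eqref{eq:phi} holds. Choose a test $t=(h',U')$ that occurs in $\Phi$. Let $U$ be the set of cells $X$ with $(t,X,Z)\in\Phi$ for some $Z$. This $Z$ is unique. Indeed, take a statement $r$ containing $X$. Since $P_{t,r}$ is permitted, any two candidates are cells of a single statement $r'$, and they have the same image under $h'$. Write $f(X)=Z$.

We check that $f$ is a simulation from $(h,U)$ to $t$. If $r\in G$ has a cell in $U$, then $P_{t,r}$ is non-empty and permitted; let $r'$ be a witness. Let $X$ be a cell of $r$ with counterpart $X'$. If $X\in U$, then $f(X)\in P_{t,r}$ is a cell of $r'$ with image $h(X)$, so $f(X)=X'\in U'$. If $X'\in U'$, then $X'\in P_{t,r}$, so $X'=f(X_0)$ for a cell $X_0\in U$ of $r$. Since $h(X_0)=h(X)$, we get $X=X_0\in U$. This proves~\eqref{eq:sim}.

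If $(h,U)$ were founded, composing with $f$ would show that $t$ is founded, which it is not. By Lemma~\ref{lem:founded}, $h$ is not a replica.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly ii) implies i). By Lemma~\ref{lem:preserve}, i) implies iv). So does iii), on taking $\KB_0=\{G,K\}$ for a given replica $G\to K$. Assume iv). The family in Lemma~\ref{lem:build} is contained in $\sigma(G)$ by \textbf{RP}. It contains $\sigma(G)$ because the identity is a replica with one block. Taking $\KB_0=\KB$ gives ii), and taking $\KB_0$ finite gives iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dung}]
The theory of an AF is a normal program, so i) implies ii).

Assume ii). Let $h:G\to K$ be a covering, let $T$ be an equilibrium model of $\tau(K)$, and define $T'$ by~\eqref{eq:pull}. As before, $\tuple{T',T'}$ is a model of $\tau(G)$ and accepts the preimage of the set accepted by $T$. It suffices to show that every $l\in T'$ is derivable in the reduct of $\tau(G)$ by $T'$. Since $\tau(K)$ is normal, $h(l)$ has a finite derivation in its reduct by $T$. We use induction on the least height of such a derivation. Its last rule comes from some $\tau(r)$. If $l$ is at $X$, then $h(X)\subseteq V(r)$, so there is $r'\in G$ with $X\subseteq V(r')$ and $h(r')=r$. The corresponding rule of $\tau(r')$ has head $l$, and by~\eqref{eq:pull} it survives in the reduct. Its positive body literals are derivable by the induction hypothesis. Thus $T'$ is an equilibrium model, and iii) follows.

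Assume iii). Let $N_0\subseteq N$, and code a pair $(K,E)$ over $N_0$ by nullary Boolean variables $s_r$ (``$r\in K$'') and $d_v$ (``$v\in E$''). Take a set $\Theta$ of classical clauses, possibly infinite and with further nullary variables, whose models project exactly to the codes of the pairs with $K\in\KB$, $V(K)\subseteq N_0$ and $E\in\sigma(K)$. Such a set exists: use a variable $g_e$ for each pair, the clause $\bigvee_e g_e$, and clauses saying that $g_e$ implies each literal in the code of $e$.

The AF for $c(x_1,\dots,x_k)$ uses these variables and the variables $x_j$ and $n_v(x_j)$ for $v\in N_0$. As in the usual reductions from satisfiability \citep{dt}, each variable $p$ gives two mutually attacking arguments $p$ and $\hat p$, the second standing for its negation. Each clause gives a self-attacking argument $q(x_1,\dots,x_k)$, with a predicate $q$ of its own, that is attacked by the arguments for its literals. The clauses are those of $\Theta$ and those that express the following:
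\begin{itemize}[itemsep=0pt,topsep=3pt]
\item for each $j$, exactly one $n_v(x_j)$ is true;
\item $n_{v_1}(x_1)\wedge\dots\wedge n_{v_k}(x_k)$ implies $s_{c(\bar v)}$, and is false if $\bar v$ has a repetition;
\item $n_v(x_j)$ implies that $x_j$ and $d_v$ have the same value.
\end{itemize}
Two more kinds of arguments are added. First, let $r$ be any statement over $N_0$, let $\bar u$ be a tuple of distinct names of $r$, and let $\bar y$ be an equally long tuple of distinct variables among $x_1,\dots,x_k$. Add a self-attacking argument $z_{r,\bar u}(\bar y)$, attacked by $\hat s_r$ and by each $\hat n_{u_i}(y_i)$. Second, for each $r=c(\bar v)$ over $N_0$, add an argument $w_r(x_1,\dots,x_k)$, attacked by each $\hat n_{v_j}(x_j)$. It attacks
\[
z_{r,(v_{j_1},\dots,v_{j_m})}(x_{j_1},\dots,x_{j_m})
\]
for every tuple $(j_1,\dots,j_m)$ of distinct positions, with $m\geq0$.

Consider the union of these AFs over the statements of $G$. A stable extension consists of one argument from each pair $p,\hat p$ and the $w$-arguments that these do not attack. Such a set is stable iff it attacks every self-attacking argument. It attacks the clause arguments iff it describes a pair $(K,E)$ allowed by $\Theta$ and a homomorphism $h:G\to K$, and contains exactly the names in $h^{-1}(E)$. It then contains $w_r(\bar a)$ iff $h$ maps the statement $c(\bar a)\in G$ to $r$. So, when $\bar b$ lists a cell $X$ of $G$, it attacks $z_{r,\bar u}(\bar b)$ iff $r\notin K$, or $h(\bar b)\neq\bar u$, or some $r'\in G$ containing $X$ is mapped to $r$. All $z$-arguments are therefore attacked iff $h$ is a covering. Hence
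\[
\Ext_\tau(G)=\{\,h^{-1}(E)\mid K\in\KB,\ V(K)\subseteq N_0,\ E\in\sigma(K),\ h:G\to K\text{ is a covering}\,\}.
\]
For $G\in\KB$, this family is contained in $\sigma(G)$ by \textbf{CV}. It equals $\sigma(G)$ if $|V(G)|\leq|N_0|$, since $G$ then has an isomorphic copy over $N_0$ and isomorphisms are coverings. Taking $N_0=N$ proves i).

For the last claim take $N_0=\{1,\dots,n\}$. A finite signature has polynomially many statements over $N_0$, and the Cook--Levin construction gives a suitable $\Theta$ in polynomial time. The other parts of the modules are also computable in polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
The rules~\eqref{eq:complete} have no positive bodies. So a set $T$ of literals over the arguments is an equilibrium model iff, for every argument $b$,
\begin{align*}
b\in T&\iff\sn b\notin T,\text{ or some attacker $a$ of $b$ has }\sn a\notin T;\\
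\sn b\in T&\iff\text{some attacker $a$ of $b$ has }\sn a\notin T\text{ or }a\notin T.
\end{align*}
Suppose that these conditions hold. The accepted set is $E=\{a\mid\sn a\notin T\}$. Let $O=\{a\mid a,\sn a\in T\}$, which is disjoint from $E$. The two conditions give $O=\Def(E)$, and the second says that $b\in E$ iff all attackers of $b$ are in $O$. So $E$ is complete and
\[
T=E\cup\Def(E)\cup\{\sn a\mid a\notin E\}.
\]
Conversely, for complete $E$ this set satisfies both conditions.

For the naive semantics use the modules $\{x\}$, $\{x\leadsto y,\ y\leadsto x\}$ and $\{\sn x\}$ for $\cArg$, $\cAtt$ and $\cSelf$. The equilibrium models correspond to the sets $E$ such that $a\notin E$ iff $a$ attacks itself or is in conflict with another argument in $E$. These are the maximal conflict-free sets.

Finally, a covering $h:G\to F$ of AFs maps the attackers of each $x$ onto the attackers of $h(x)$. Hence $\Def(h^{-1}(S))=h^{-1}(\Def(S))$, and $h^{-1}(S)$ defends $x$ iff $S$ defends $h(x)$. The grounded extension is reached from $\varnothing$ by repeatedly passing to the set of defended arguments. By induction, that of $G$ is the preimage of that of $F$. Now apply Theorem~\ref{thm:dung}.
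\end{proof}

\subsubsection*{Auxiliary results for Theorem~\ref{thm:stable}}

\begin{lemma}\label{lem:stabilize}
Let $C$ be a complete extension of an AF $F=\tuple{A,R}$ without self-attacks. There are a replica $h:G\to F$ and a stable extension $S\supseteq h^{-1}(C)$ of the AF $G$, with equality only if $C$ is stable.
\end{lemma}

\begin{proof}
Let $I=A\setminus(C\cup\Def(C))$. If $I$ is empty, take the identity. Otherwise, no $v\in I$ is defended or attacked by $C$, so each has an attacker $f(v)\in I$, and $f(v)\neq v$. Take a copy $A\times\{u\}$ of $F$ for each $u\in I$. For all distinct $u,v\in I$, add an attack from $(f(v),f(v))$ to $(v,u)$, and add its converse if $v$ attacks $f(v)$. By Proposition~\ref{prop:copies}, the projection $h$ of the resulting AF $G$ is a replica. Put
\[
S=(C\times I)\cup\{(u,u)\mid u\in I\}.
\]
Since $C$ is admissible, there is no attack within $C$, and none between $C$ and $I$ in either direction. Distinct diagonal arguments lie in different copies, and each added attack has an end $(v,u)$ outside $S$. So $S$ is conflict-free. It attacks $\Def(C)\times I$ from $C\times I$, and it attacks each $(v,u)$ with $v\in I\setminus\{u\}$ from $(f(v),f(v))$. Hence $S$ is stable, and it properly contains $h^{-1}(C)$.
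\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $E\in\sigma(F)$, where $F$ has no self-attacks. In case i), $E$ is complete; apply Lemma~\ref{lem:stabilize} with $C=E$. By Theorem~\ref{thm:main}, $h^{-1}(E)\in\sigma(G)$, so this set is preferred. It is contained in the admissible set $S$ and hence equals it. Thus $E$ is stable.

In case ii), apply the lemma to the grounded extension. Then $G$ has a stable extension, and so $h^{-1}(E)\in\sigma(G)$ is stable. As $G$ contains a copy of $F$, the set $E$ is conflict-free. Each argument outside $E$ has a preimage attacked by $h^{-1}(E)$, and is therefore attacked by $E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
We first show that $D$ is the only non-empty admissible set of $G_9$. The argument $(i+1,i)$ can be defended against $(i,i)$ only by $(i+2,i)$, which it attacks. The argument $(i+2,i)$ can be defended against $(i+1,i)$ only by $(i,i)$, which it attacks. So admissible sets are subsets of $D$. Within $D$, the argument $(i,i)$ is defended only by $(i+1,i+1)$, which proves the claim.

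Moreover, $D$ is stable and $G_9$ is strongly connected. So for each listed semantics other than cf2, $D$ is the only extension of $G_9$. Each of them gives $C_3$ an extension, but $D$ is not the preimage of any subset of $C_3$. By Lemma~\ref{lem:preserve}, no translation is correct on both $C_3$ and $G_9$.

For cf2, note that $\{0\}$ is an extension of $C_3$. Take the copies $\Zt\times\{0\}$ and $\Zt\times\{1\}$ of $C_3$, and add an attack from $(0,0)$ to $(1,1)$. This is a replica by Proposition~\ref{prop:copies}. If $(0,0)$ is accepted, then $(1,1)$ is deleted from the second component, and $(2,1)$ must be accepted. So $\{(0,0),(0,1)\}$ is not a cf2 extension, and Lemma~\ref{lem:preserve} applies again.
\end{proof}

\subsubsection*{Auxiliary results for Theorem~\ref{thm:three}}

Call an AF \emph{oriented} if it has neither self-attacks nor mutual attacks. Given a set $T$ of literals, the \emph{colour} of an argument $a$ is the set of literals of $T$ at $\{a\}$, with $a$ replaced by a fixed variable. Rewiring edges between equally coloured vertices is an idea that goes back to lower bounds for monadic second-order logic \citep{fagin}. The next lemma says when it respects minimality.

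\begin{lemma}\label{lem:colour}
Let $F$ and $G$ be oriented AFs, and let $T$ be an equilibrium model of $\tau(F)$ that yields $E$. Let $g:V(G)\to V(F)$ be a function such that:
\begin{enumerate}[label=(\alph*)]
\item for each attack $(x,y)$ of $G$ there is an attack $(a,b)$ of $F$ in which $a$ and $b$ have the colours of $g(x)$ and $g(y)$, respectively;
\item each argument of $G$ is in the image of a homomorphism $s:F\to G$ with $g\circ s=\id_F$.
\end{enumerate}
Then $g^{-1}(E)\in\Ext_\tau(G)$.
\end{lemma}

\begin{proof}
For each attack $(x,y)$ of $G$ choose an attack $\pi(x,y)$ as in (a), taking $(g(x),g(y))$ whenever this pair is an attack. Define $T'$ cell by cell. At $\varnothing$ it agrees with $T$. At $\{x\}$ it copies $T$ at $\{g(x)\}$. If $\pi(x,y)=(a,b)$, then at $\{x,y\}$ it copies $T$ at $\{a,b\}$, with $x$ for $a$ and $y$ for $b$. This is well defined because $G$ is oriented. On each statement of $G$, the set $T'$ is a renamed copy of $T$ on a statement of $F$ with the same connective. So $\tuple{T',T'}$ is a model of $\tau(G)$, and it accepts $g^{-1}(E)$.

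Let $\tuple{H',T'}$ be a model of $\tau(G)$, and let $s$ be as in (b). By the choice of $\pi$, a literal $l$ at a cell of $F$ is in $T$ iff $s(l)\in T'$. Therefore $H=\{l\in T\mid s(l)\in H'\}$ gives a model $\tuple{H,T}$ of $\tau(F)$, and so $H=T$. By (b), it follows that $H'$ and $T'$ agree at $\varnothing$ and at every singleton.

Now let $(x,y)$ be an attack with $\pi(x,y)=(a,b)$. Let $H$ agree with $T$ except at $\{a,b\}$, where it copies $H'$ at $\{x,y\}$. By the previous paragraph, $\tuple{H,T}$ on $\cAtt(a,b)$ is a renamed copy of $\tuple{H',T'}$ on $\cAtt(x,y)$. Since $F$ is oriented, no other statement has the cell $\{a,b\}$. So $\tuple{H,T}$ is a model of $\tau(F)$, and $H=T$. Thus $H'=T'$, and $T'$ is an equilibrium model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The last sentence of the theorem follows from the definitions and Propositions~\ref{prop:ff} and~\ref{prop:positive}. For the first, suppose that $\sigma$ has a finite translation $\tau$ and satisfies i) and ii). We show that iii) fails. If $\tau$ uses $m$ unary predicates, an equilibrium model has at most $4^m$ colours. Put $n=16^m+1$.

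\emph{The framework $F$.} Its arguments are the non-empty words of length at most $n$ over the alphabet $\{\alpha,\beta,0,1,2\}$. There are two kinds of attacks. A word attacks every word of which it is a proper prefix. Also, for any possibly empty word $w$, the word $wx$ attacks $wy$ when $(x,y)$ is one of
\begin{equation}\label{eq:pairs}
(\alpha,\beta),\quad(0,1),\quad(1,2),\quad(2,0).
\end{equation}
This AF is oriented. By i), it has an extension $E$, given by an equilibrium model $T$ of $\tau(F)$.

For $0\leq j<n$, the attackers of $\beta^j\alpha$ are $\beta,\dots,\beta^j$, and each $\beta^i$ is attacked by $\beta^{i-1}\alpha$. By induction, every $\beta^j\alpha$ is in the grounded extension. By ii), these words are in $E$, and no $\beta^i$ is.

There are at most $16^m$ pairs of colours. So there are $0\leq j<k<n$ such that $\beta^j\alpha$ has the colour of $\beta^k\alpha$, and $\beta^j\beta$ has the colour of $\beta^k\beta$. Put $w=\beta^j$.

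We claim that $E$ contains no word $wuz$ with $u\in\Zt$ and $z$ possibly empty. The attackers of $wu$ are $w(u-1)$ and the non-empty prefixes of $w$, and the latter are not in $E$. If $wu\in E$, then $E$ attacks $w(u-1)$ by admissibility. So $w(u+1)\in E$, which contradicts conflict-freeness. Hence $E$ contains none of the three words $wu$, and therefore attacks none of them. It then cannot defend a longer word $wuz$ against $wu$. This proves the claim.

\emph{The framework $G$.} Regard the nine arguments of $G_9$ as new letters. Add to $F$ all words $wdz$ of length at most $n$, where $d$ is a new letter and $z$ is a possibly empty word over the old alphabet. Attacks are given by the same two rules, with the attacks of $G_9$ added to the list~\eqref{eq:pairs}. The resulting AF $G$ is oriented. We apply Lemma~\ref{lem:colour} to two functions. Both fix the old words, so for those words (b) holds by the inclusion of $F$ in $G$.

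\emph{The first extension.} Let $g_1$ replace the new letter $(u,i)$ by $u$. This is a homomorphism, so (a) holds. For $i\in\Zt$, let $s$ send each $wuz$ with $u\in\Zt$ to $w(u,i)z$, and fix all other words. Each such $s$ is a homomorphism with $g_1\circ s=\id_F$, and their images cover the new words. So $g_1^{-1}(E)\in\sigma(G)$. By the claim, $g_1^{-1}(E)=E$.

\emph{The second extension.} Let $g_2$ replace a new letter $d$ by $\alpha$ if $d\in D$, and by $\beta$ otherwise. It maps attacks to attacks, except possibly for those from $wd$ to $wd'$. As $D$ is conflict-free, the image of such an attack is one of the pairs
\[
(w\alpha,w\beta),\qquad(w\beta,w\alpha),\qquad(w\beta,w\beta).
\]
The first is an attack of $F$. The other two have the colours of $(w\beta,\beta^k\alpha)$ and $(w\beta,\beta^k\beta)$. These are attacks of $F$, because $w\beta=\beta^{j+1}$ and $j+1\leq k$. So (a) holds.

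For each attack $(d,d')$ of $G_9$ with $d\in D$, let $s$ send $w\alpha z$ to $wdz$ and $w\beta z$ to $wd'z$, and fix all other words. This is a homomorphism with $g_2\circ s=\id_F$. Every new letter occurs in such a pair, since $D$ is stable and each of its members attacks some argument. So (b) holds, and $g_2^{-1}(E)\in\sigma(G)$.

This last set contains $E$. Since $w\alpha\in E$, it also contains the new words $wd$ with $d\in D$. Hence $G$ has two extensions, one properly contained in the other.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:semi}]
Take the guessing part from the proof of Lemma~\ref{lem:build}, with $\KB_0=\KB$ and $N_0=N$. With new nullary atoms $u_v$ and $s_r$, add to the module of $c$ the rules
\begin{gather*}
u_v\leftarrow n_v(x_j),\qquad\bot\leftarrow\neg u_v,\qquad\bot\leftarrow\neg s_r,\\
s_{c(\bar v)}\leftarrow n_{v_1}(x_1)\wedge\dots\wedge n_{v_k}(x_k),\qquad
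s_r\leftarrow g_{(K,E)}\quad\text{if }r\notin K,
\end{gather*}
for all names $v$, positions $j$, statements $r$ and $c(\bar v)$, and pairs $(K,E)$. Fix $G\in\KB$. Call a model $\tuple{H,T}$ of $\tau(G)$ a \emph{candidate} if $H$ is minimal for $T$. As the program is normal, this means that $H$ is the least set closed under the reduct.

Each isomorphism $h:G\to K$ and each $E\in\sigma(K)$ give a \emph{standard} candidate. Its $H$ consists of the corresponding answer set of the guessing part, all $s_r$, and the $u_v$ with $v\in V(K)$. Its $T$ adds the remaining $u_v$. It accepts $h^{-1}(E)$, and its gap is $\{u_v\mid v\notin V(K)\}$. Every member of $\sigma(G)$ is accepted by a standard candidate. No standard gap properly contains another, since $|V(K)|=|V(G)|$.

Let $\tuple{H,T}$ be any candidate. The constraints put all $u_v$, all $s_r$ and all $o$-atoms of the guessing part in $T$. They also allow at most one $g_e$, and at most one $n_v(a)$ for each name $a$. So $Y=\{v\mid u_v\in H\}$ has at most $|V(G)|$ elements. Since $\sigma(G)\neq\varnothing$, there is a standard candidate with $V(K)\supseteq Y$, and its gap is contained in $T\setminus H$. It follows that the semi-equilibrium models are exactly the candidates whose gap is a standard gap.

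In such a candidate, $H$ contains all $o$-atoms and all $s_r$, and $|Y|=|V(G)|$. The $o$-atoms show that $H$ selects a pair $(K,E)$ and a total map $h$, which is a homomorphism by the constraints. Its image is $Y$, so it is injective. The atoms $s_r$ show that every statement of $K$ has a preimage. Thus $h$ is an isomorphism. No strongly negated literal is derivable or lies in the gap, so the accepted set is $h^{-1}(E)\in\sigma(G)$.
\end{proof}

\end{document}
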